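# Unbiased Control Variates Attain the Cramér–Rao Bound for Gradient Estimates in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A baseline lowers the variance of a policy gradient estimate without changing its mean, but it leaves a noise term that grows with the discount horizon. A critic removes that term and introduces bias. We ask how much variance can be removed by an additive control variate whose mean is exactly zero in every environment under consideration. The data are one sample path of a partially observable Markov decision process (POMDP) with unknown dynamics.

If the number of hidden states is unrestricted, history-dependent baselines are essentially the only such control variates. There are many more if the environment lies in a polynomially parameterized family, such as the POMDPs with $n$ states. We show that, at almost every member of any such family, they bring the variance of GPOMDP down to the Cramér–Rao bound, which stays bounded as the discount factor tends to one. For positive transition probabilities we also find the exact cost of limited memory: the best control variate that looks at $L$ consecutive steps exceeds the bound by $(\kappa/4+o(1))/L$, for an explicit curvature $\kappa$. Finally, the control variate can be learned from the same path with no added bias. The construction uses central polynomials of matrix algebras.

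**Keywords:** reinforcement learning, policy gradient, control variate, Cramér–Rao bound, polynomial identity, GPOMDP

## 1. Introduction

Policy gradient methods improve a controller using estimates of the gradient of its average reward. The GPOMDP algorithm (Baxter and Bartlett, 2001) forms such an estimate from one sample path, without access to the state. Its bias is small when the discount factor $\beta$ is close to one, and its variance is then large.

Greensmith, Bartlett and Baxter (2004) observed that two standard remedies are both additive control variates. For a baseline, the mean of the control variate is known to be zero, but the noise in the discounted return remains. For a critic, that noise disappears, but the mean of the control variate is unknown and becomes a bias. This suggests a question about the method itself. *Among all control variates whose mean is known to be exactly zero, how good is the best one?*

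Later work enlarged the class of baselines. They may depend on the action (see Tucker et al., 2018), and they may be applied at every later step of the trajectory (Pankov, 2018; Cheng et al., 2019). Recent constructions and optimality results of this kind are given by Pan et al. (2026) and Zhao et al. (2026). All of them use the known distribution of the actions, and so they leave the noise of the environment in place. Huang and Jiang (2020) showed that such an estimate attains the Cramér–Rao bound when the process is a fully observed tree.

Other approaches leave the additive form behind. Kallus and Uehara (2020) obtain asymptotically efficient gradient estimates from independent episodes, in fully observed Markov and unrestricted non-Markov models. Grünewälder and Obermayer (2011) find the minimum variance unbiased value estimate of an observed chain by conditioning on transition counts. With hidden states, maximum likelihood is asymptotically efficient under identifiability conditions (Baum and Petrie, 1966; Bickel et al., 1998), but it is biased.

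We answer the question for hidden states and a single path. Suppose the environment belongs to a family whose probabilities are polynomials in an unknown parameter. A bound on the number of states is enough. Then, at almost every member, exactly unbiased control variates remove all the variance that any unbiased method can remove. No reset, recognizable state or identifiability condition is needed. In particular, they remove the growth of order $1/(1-\beta)$ that remains under every baseline. We also determine, with its constant, how fast the optimum is approached as the memory of the control variate grows.

The idea is as follows. The ideal control variate for one environment has a bias of second order in nearby environments. We write this bias as a sum of products of means. With independent samples, such products have unbiased estimates of negligible variance, as in the theory of U-statistics (Hoeffding, 1948; see also Portnoy, 1977). Segments of a hidden Markov path are not independent. However, central polynomials (Formanek, 1972; Razmyslov, 1973) provide statistics whose means factor out of expectations exactly. Navascués and Vértesi (2018) used this property to cut and rejoin matrix product states, and they credit Werner with first linking those states to polynomial identities. Algebraic relations among hidden Markov probabilities are studied by Bray and Morton (2005) and Schönhuth (2009). The new point here is that the *linear* relations already suffice for statistical efficiency.

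## 2. Overview of Paper

Section 3 defines families of POMDPs and their control variates. Section 4 expresses variance reduction along a path as a projection. Section 5 determines what baselines can do. Section 6 proves that general control variates attain the Cramér–Rao bound, and Section 7 gives the exact effect of window length. Section 8 shows how to learn the control variate. Proofs for Sections 4, 5 and 7 are in the appendices.

## 3. Background

### 3.1 System Model

The state, observation and action spaces $\mathcal S,\mathcal Y,\mathcal U$ are finite. In state $X_t=i$, observation $Y_t=y$ occurs with probability $\nu_y(i)$. Action $U_t=u$ is then taken with probability $\mu_u(y,\theta)>0$, and the next state is $j$ with probability $p_{ij}(u)$.

We see only $O_t=(Y_t,U_t)$. The reward is $r(Y_t)$; a state-dependent reward is covered by appending it to the observation. The policy is known and differentiable in $\theta$, and $\theta$ is fixed throughout.

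**Assumption 1.** *The environment belongs to a* family *indexed by $\xi$ in a nonempty open set $\Xi\subset\mathbb R^p$. Each $\nu_y(i)$ and $p_{ij}(u)$ is a polynomial in $\xi$. For every $\xi\in\Xi$ the chain of states, with transition matrix $P$, is irreducible and aperiodic.*

The basic example is the family of all $n$-state POMDPs with positive probabilities. Known sensors, fully observed processes, known zeros and tied entries give others. Paths are stationary and indexed by all integers, and $\pi$ is the stationary distribution. We write $\nabla$ for gradients in $\theta$, $\partial$ for gradients in $\xi$, and a prime for transposition.

### 3.2 Statistics and Control Variates

A *statistic* is a finite real linear combination $x=\sum_w x(w)\,w$ of words over $\mathcal Y\times\mathcal U$. Under concatenation the statistics form an algebra $\mathcal A$, whose unit is the empty word. A statistic defines the process
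$$x_t=\sum_w x(w)\,\mathbb 1\{O_t\cdots O_{t+|w|-1}=w\}.$$
Its *window* is the length of its longest word. Every function of $O_0,\dots,O_{L-1}$ arises from a statistic with window at most $L$. The norm $\|x\|_*=\sum_k\max_{|w|=k}|x(w)|$ is submultiplicative and bounds $|x_t|$.

Let $\zeta$ be the sum of all letters. It acts as a blank, so that $(\zeta^jx\zeta^k)_t=x_{t+j}$.

Put $A(y,u)_{ij}=\nu_y(i)\mu_u(y)p_{ij}(u)$, and extend $A$ to an algebra homomorphism on $\mathcal A$. Then $A(\zeta)=P$, and the mean of a statistic is
$$m_x(\xi)\stackrel{\rm def}{=}\mathbb E_\xi x_t=\pi'A(x)\mathbf 1 .$$
This is a rational function with no pole in $\Xi$.

**Definition 1.** *A statistic $\varphi$ is a* control variate *for the family if $m_\varphi=0$ throughout $\Xi$. It is* strong *if $x\varphi y$ is a control variate for all $x,y\in\mathcal A$.*

A strong control variate satisfies $\mathbb E_\xi[\varphi_t\mid O_s,\ s<t]=0$ for every $\xi$. By continuity and by splitting states, a control variate for the basic example has mean zero in every ergodic POMDP with at most $n$ states.

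### 3.3 GPOMDP Algorithm

Regard $g=\nabla\mu_u(y)/\mu_u(y)$ and $r$ as statistics with window one. GPOMDP with discount $\beta\in[0,1]$, and with returns truncated after $S$ steps, averages the statistic
$$f=\sum_{k=1}^S\beta^{k-1}g\,\zeta^{k-1}r,\qquad f_t=g_t\sum_{k=1}^S\beta^{k-1}r_{t+k}.\tag{1}$$
As $\beta\to1$ and $S\to\infty$, its mean tends to $\nabla\eta$, where $\eta=m_r$ is the average reward. Averaging $f_t-\varphi_t$ instead, for a control variate $\varphi$, gives the same mean in every member of the family.

Unless (1) is mentioned, $f$ below denotes an arbitrary scalar statistic. Vectors are treated one component at a time, and their variances are added.

## 4. Dependent Samples

Fix $\xi_0\in\Xi$. Unmarked expectations and derivatives are taken at $\xi_0$. The constants $C<\infty$ and $\alpha<1$ may depend on $\xi_0$ and may change between lines.

If $F$ is determined by the path up to $X_t$, and $G$ by the path from $X_{t+s}$ onward, then
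$$|\mathrm{Cov}(F,G)|\le C\alpha^s\sqrt{\mathrm{Var}F\,\mathrm{Var}G}.\tag{2}$$
This follows from the Markov property and Lemmas 21 and 23 of Greensmith et al. (2004).

Call a bounded function of the path *quasi-local* if, for every $k$, it is uniformly within $C\alpha^k$ of a function of steps $-k,\dots,k$. Subscripts denote time shifts. For such functions define
$$\langle x,y\rangle=\sum_{t\in\mathbb Z}\mathrm{Cov}(x_0,y_t),\qquad \sigma^2(x)=\langle x,x\rangle=\lim_{T\to\infty}T\,\mathrm{Var}\Big(\frac1T\sum_{t=0}^{T-1}x_t\Big).$$
Constants have $\sigma=0$. So do *telescoping terms* $h_1-h_0$, where $h$ depends on finitely many steps. Let $\mathcal H$ be the Hilbert space obtained by completing the statistics, modulo those with $\sigma=0$.

**Lemma 1.** *There are $\epsilon_L\to0$ such that $\sigma^2(x)\le(1+\epsilon_L)L\,\mathrm{Var}(x_0)$ for every statistic with window at most $L$.*

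Let $\mathcal I_T$ be the Fisher information about $\xi$ in $O_0,\dots,O_{T-1}$.

**Theorem 2.** *The limit $\mathcal I=\lim_T\mathcal I_T/T$ exists. There are $\psi^{(1)},\dots,\psi^{(p)}\in\mathcal H$ with Gram matrix $\mathcal I$ such that $\partial_im_x=\langle x,\psi^{(i)}\rangle$ for every statistic $x$.*

Let $\mathcal T$ be the span of the $\psi^{(i)}$, and let $\Pi$ be the orthogonal projection onto $\mathcal T$. With $\mathcal I^+$ denoting the pseudoinverse,
$$\langle\Pi x,\Pi y\rangle=\partial m_x'\,\mathcal I^+\partial m_y.\tag{3}$$
The *Cramér–Rao bound* is $\sigma^2_{\rm CR}(f)=\partial m_f'\,\mathcal I^+\partial m_f$. If $\Delta_T$ is a function of $T$ steps with mean $m_f$ throughout $\Xi$, then the information inequality in the direction $\mathcal I^+\partial m_f$ gives
$$\liminf_T T\,\mathrm{Var}(\Delta_T)\ge\sigma^2_{\rm CR}(f).\tag{4}$$

By Theorem 2, every control variate $\varphi$ is orthogonal to $\mathcal T$. Its excess variance is therefore a squared distance:
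$$\sigma^2(f-\varphi)=\sigma^2_{\rm CR}(f)+\sigma^2(\varphi-\varphi^*),\qquad\varphi^*=f-\Pi f.\tag{5}$$
Orthogonality to $\mathcal T$ only says that a mean is stationary at $\xi_0$. A control variate must have zero mean everywhere. We need to know whether this much stronger requirement keeps control variates away from $\varphi^*$.

The last tool concerns products summed over many lags.

**Lemma 3.** *Let $a^{(j)},b^{(j)}$ be finitely many quasi-local functions with mean zero. As $N\to\infty$,*
$$\sigma^2\Big(\sum_j\sum_{s=0}^{N-1}a^{(j)}_0b^{(j)}_s\Big)=N\sum_{j,l}\langle a^{(j)},a^{(l)}\rangle\langle b^{(j)},b^{(l)}\rangle+O(1).$$
*For statistics, the same holds with $a^{(j)}\zeta^sb^{(j)}$ in place of $a^{(j)}_0b^{(j)}_s$. For all statistics $a,b$ with mean zero and windows at most $k$,*
$$\sigma^2\Big(\sum_{s=0}^{N-1}a\zeta^sb\Big)\le CNk^3\|a\|_*^2\|b\|_*^2 .$$

## 5. Baseline Control Variates

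We use the word baseline broadly.

**Definition 2.** *A function $\varphi$ of $L$ consecutive letters is a* baseline *if $\sum_u\mu_u(y)\,\varphi(o_1,\dots,o_{L-1},(y,u))=0$ for all $o_1,\dots,o_{L-1}$ and $y$.*

This includes $g(y,u)b(y)$, action-dependent baselines, and the terms of trajectory-wise control variates. Up to telescoping terms, a sum of baselines is a baseline. If the number of states is unknown, there are no other control variates.

**Theorem 4.** *If a statistic with window at most $L$ has mean zero in every ergodic POMDP with at most $L+1$ states, then it is a sum of baselines and telescoping terms.*

Let $W=\sum_{k=0}^{S-1}\beta^{2k}$, which is close to $1/(1-\beta^2)$ for large $S$. Let $\varsigma^2$ be the infimum of $\sigma^2(r-\varphi)$ over baselines. It measures the reward noise that is due to the environment.

**Theorem 5.** *For the GPOMDP statistic (1), as $W\to\infty$,*
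$$\inf_{\text{baselines }\varphi}\sigma^2(f-\varphi)=\big(\varsigma^2\,\mathbb E\|g_0\|^2+o(1)\big)\,W .$$

A bound on the number of states makes other control variates available.

**Example 1.** Suppose there are $n\ge2$ states. Fix an action $u$ and distinct observations $y_0,\dots,y_n$, and sum over permutations:
$$\varphi=\sum_{\varpi}\mathrm{sgn}(\varpi)\,(y_{\varpi(0)},u)\cdots(y_{\varpi(n)},u).$$
Each $A(y,u)$ is a diagonal matrix times $P(u)$. So $A(\varphi)$ is an alternating multilinear function of $n+1$ elements of an $n$-dimensional space, and it vanishes. Hence $\varphi$ is a strong control variate.

It is not a sum of baselines and telescoping terms. Indeed, it has positive mean in a larger POMDP whose observations cycle through $y_0,\dots,y_n$, pausing at $y_0$ and at $y_n$.

## 6. Optimal Control Variates

**Theorem 6.** *For every family satisfying Assumption 1 there is a set of* regular *points, containing all of $\Xi$ outside the zero set of a nonzero polynomial, with the following property. At each regular $\xi_0$ the strong control variates are dense in $\mathcal T^\perp$. Consequently, for every statistic $f$,*
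$$\inf_{\text{control variates }\varphi}\sigma^2(f-\varphi)=\sigma^2_{\rm CR}(f).$$

As with the optimal baseline, the best choice depends on the true environment, and a wrong choice costs only variance. Some exceptional set is unavoidable. In a one-parameter family, substituting $\xi^3$ for $\xi$ makes $\mathcal I$ vanish at the origin without changing the control variates.

**Corollary 7.** *For the GPOMDP statistic (1) at a regular point, the infimum in Theorem 6 is bounded uniformly in $\beta$ and $S$. If $\eta$ is not constant on $\Xi$, then at almost every point with $\mathbb E\|g_0\|^2>0$ the infimum over baselines is of order $W$ as $W\to\infty$.*

*Proof.* Since $A(g)\mathbf 1=0$,
$$m_f=\sum_{k=1}^S\beta^{k-1}\pi'A(g)(P-\mathbf 1\pi')^{k-1}A(r)\mathbf 1 .$$
The $\xi$-gradient of the $k$th term is $O(k\alpha^k)$, so $\partial m_f$ is bounded uniformly. For the second claim, $\partial\eta\ne0$ almost everywhere. At such points $\varsigma^2\ge\sigma^2_{\rm CR}(r)>0$ by (5) and Theorem 2. Now apply Theorem 5. ∎

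The proof of Theorem 6 uses three lemmas.

### 6.1 Statistics that Act as Scalars

Let $\mathbb F=\mathbb R(\xi)$ be the field of rational functions. We first pass to a minimal realization (Schützenberger, 1961) over $\mathbb F$. Let $V$ be the $\mathbb F$-span of the vectors $A(x)\mathbf 1$, and let
$$V_0=\{v\in V:\pi'A(x)v=0\text{ for all }x\in\mathcal A\}.$$
Both spaces are invariant under every $A(x)$. Choose a basis of $V/V_0$, and let $d\ge1$ be its size.

The induced action is a homomorphism $B:\mathcal A\to M_d(\mathbb F)$. It has the form $B(x)=K_1A(x)K_2$, where $K_2$ lifts the basis to $V$ and $K_1$ extends the quotient map. With $e=K_1\mathbf 1$, $\ell'=\pi'K_2$ and $Q=B(\zeta)$, we have
$$m_x=\ell'B(x)e,\qquad Qe=e,\qquad \ell'Q=\ell',\qquad\ell'e=1 .$$
By construction the columns $B(x)e$ span $\mathbb F^d$, and the rows $\ell'B(x)$ span its dual. Hence $\ker B$ is exactly the set of strong control variates.

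Let $q(z)$ be $\det(zI-P)/(z-1)$, scaled so that $q(1)=1$. The eigenvalue $1$ of $P$ is simple, so the coefficients of $q$ have no pole in $\Xi$. The Cayley–Hamilton theorem gives $q(P)=\mathbf 1\pi'$, and hence $q(Q)=e\ell'$.

The $\mathbb F$-span of $B(\mathcal A)$ therefore contains every $B(x)e\ell'B(y)$, so it is all of $M_d(\mathbb F)$. Choose words $w_1,\dots,w_{d^2}$ whose images form a basis, and write
$$B(x)=\sum_b[x]_b\,B(w_b),\qquad[x]_b\in\mathbb F .$$

Define
$$\mathcal Z=\{z\in\mathbb F: zI=B(a)\text{ for some }a\in\mathcal A\}.$$
This is a real algebra. Its elements have no poles in $\Xi$, because $z=m_a$.

To see that $\mathcal Z$ is large we use the theorem of Formanek (1972) and Razmyslov (1973). It states that for each $d$ there is a multilinear polynomial $\mathsf p$ in noncommuting variables, with integer coefficients, whose values on $d\times d$ matrices over any field of characteristic zero are scalar matrices, not all zero. The next argument is a standard one in the theory of polynomial identities (see Rowen, 1980).

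**Lemma 8.** *There are a finitely generated subalgebra $\mathcal Z_0\subset\mathcal Z$ and a nonzero $\delta\in\mathcal Z_0$ such that every $[x]_b$ lies in $\mathcal Z_0[1/\delta]$.*

*Proof.* By multilinearity we can fix all arguments of $\mathsf p$ but the first at basis elements, so that $\mathsf p(M,\dots)=\lambda(M)I$ for a nonzero $\mathbb F$-linear functional $\lambda$. Since $B$ is a homomorphism, $\lambda(B(x))\in\mathcal Z$ for every $x$.

A nonzero matrix generates $M_d(\mathbb F)$ as a two-sided ideal. So the functionals $M\mapsto\lambda(B(w_a)MB(w_b))$ have no common nonzero null vector. Select a basis $\lambda_1,\dots,\lambda_{d^2}$ of the dual space from among them. The system
$$\sum_b\lambda_a(B(w_b))\,[x]_b=\lambda_a(B(x)),\qquad a=1,\dots,d^2,$$
has coefficients and right sides in $\mathcal Z$. Its determinant $\delta$ is nonzero and independent of $x$. By Cramer's rule, $\delta[x]_b\in\mathcal Z$.

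Let $\mathcal Z_0$ be generated by $\delta$, the elements $\delta[1]_b$, and the elements $\delta[ow_a]_b$ for letters $o$. Since $[ow]_b=\sum_a[w]_a[ow_a]_b$, the claim follows by induction on word length. ∎

### 6.2 Factoring the Bias

Call a scalar or matrix function of $\xi$ *flat* if it and its gradient vanish at $\xi_0$. Let $\mathfrak m$ be the ideal of elements of $\mathcal Z_0$ that vanish at $\xi_0$. The next lemma is a form of generic smoothness.

**Lemma 9.** *For $\xi_0\in\Xi$ outside the zero set of a nonzero polynomial, every flat element of $\mathcal Z_0$ lies in $\mathfrak m^2$.*

*Proof.* Order the generators $h_j$ of $\mathcal Z_0$ so that $h_1,\dots,h_k$ is a maximal algebraically independent subset. By the Jacobian criterion, $\partial h_1,\dots,\partial h_k$ are linearly independent over $\mathbb F$.

For $j>k$, take a nonzero polynomial relation $F_j(h_1,\dots,h_k,h_j)=0$ of least degree in the last variable. Its derivative in that variable, evaluated at $(h_1,\dots,h_k,h_j)$, is a nonzero element of $\mathbb F$. We require that these derivatives be nonzero at $\xi_0$, and that the $k$ gradients be independent there.

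Put $\bar h_j=h_j-h_j(\xi_0)$. Taylor expansion of $F_j$ shows that, modulo $\mathfrak m^2$, each $\bar h_j$ is a real linear combination of $\bar h_1,\dots,\bar h_k$. The same is then true of every element of $\mathfrak m$. Elements of $\mathfrak m^2$ are flat. So for a flat element, independence of the gradients forces the linear combination to be zero. ∎

We call $\xi_0$ *regular* if the following hold.

1. The conclusion of Lemma 9 holds, and $\delta(\xi_0)\ne0$.
2. The matrices $K_1,K_2$, and the coordinates of the matrix units in the basis $B(w_b)$, have no pole at $\xi_0$.
3. Every entry of a matrix $A(o)$ that vanishes at $\xi_0$ vanishes identically.

These conditions exclude at most the zero set of one nonzero polynomial.

**Lemma 10.** *If $\xi_0$ is regular and $B(x)$ is flat, then there are finitely many statistics $a^{(j)},b^{(j)}$ such that*
$$B(x)=\sum_jB(a^{(j)})B(b^{(j)}),$$
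*each $B(a^{(j)})$ is a scalar matrix, and all the $B(a^{(j)})$ and $B(b^{(j)})$ vanish at $\xi_0$.*

*Proof.* The coordinates $[x]_b$ are flat. Put $\gamma=(\delta/\delta(\xi_0))^k$, with $k$ so large that every $\gamma[x]_b$ lies in $\mathcal Z_0$. By Lemma 9, $\gamma[x]_b\in\mathfrak m^2$. Also $1-\gamma\in\mathfrak m$. Hence
$$B(x)=(1-\gamma)^2B(x)+\sum_b(2-\gamma)\,\gamma[x]_b\,B(w_b)$$
is a finite sum of terms $z\tilde zB(y)$, with $z,\tilde z\in\mathfrak m$ and $y\in\mathcal A$. For each term choose statistics with $B(a)=zI$ and $B(\tilde a)=\tilde zI$, and put $b=\tilde ay$. ∎

*Proof of Theorem 6.* We proceed in three steps.

*Step 1: statistics with flat mean are dense in $\mathcal T^\perp$.* The statistics are dense in $\mathcal H$ and $\mathcal T$ has finite dimension, so $\Pi$ maps $\mathcal A$ onto $\mathcal T$. Let $\Gamma:\mathcal T\to\mathcal A$ be a linear right inverse. Define
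$$x^\flat=x-\Gamma\Pi x-m_{x-\Gamma\Pi x}(\xi_0).\tag{6}$$
By Theorem 2, $x^\flat$ has flat mean. If $x$ tends to an element of $\mathcal T^\perp$, then $x^\flat$ tends to the same element. So it suffices to approximate a statistic $\varphi$ with flat mean by elements of $\ker B$.

*Step 2: making the whole matrix flat.* Let $q_0$ be the real polynomial obtained from $q$ by setting $\xi=\xi_0$, and put
$$\hat\varphi=q_0(\zeta)^2\,\varphi\,q_0(\zeta)^2 .\tag{7}$$
Since $q_0(1)=1$, the difference $\hat\varphi-\varphi$ telescopes.

The matrix $D=q_0(Q)-e\ell'$ vanishes at $\xi_0$. For all $\xi$ it satisfies $De=0$ and $\ell'D=0$. Thus $q_0(Q)^2=e\ell'+D^2$, and
$$B(\hat\varphi)=m_\varphi\,e\ell'+O(\|\xi-\xi_0\|^2).$$
So $B(\hat\varphi)$ is flat.

*Step 3: cancelling the bias.* Apply Lemma 10 to $\hat\varphi$, and set
$$\chi^{(N)}=\frac1{2N}\sum_{s=0}^{N-1}\Big[\zeta^s\hat\varphi+\hat\varphi\zeta^s-\sum_j\big(a^{(j)}\zeta^sb^{(j)}+b^{(j)}\zeta^sa^{(j)}\big)\Big].\tag{8}$$
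Each $B(a^{(j)})$ is scalar, so
$$\sum_jB(a^{(j)}\zeta^sb^{(j)})=Q^sB(\hat\varphi),\qquad\sum_jB(b^{(j)}\zeta^sa^{(j)})=B(\hat\varphi)Q^s .$$
Hence $B(\chi^{(N)})=0$ identically in $\xi$, and $\chi^{(N)}$ is a strong control variate.

In $\mathcal H$, both $\zeta^s\hat\varphi$ and $\hat\varphi\zeta^s$ equal $\varphi$. The $a^{(j)}$ and $b^{(j)}$ have mean zero at $\xi_0$. So Lemma 3 gives
$$\lim_{N\to\infty}N\sigma^2(\varphi-\chi^{(N)})=\frac12\sum_{j,l}\Big(\langle a^{(j)},a^{(l)}\rangle\langle b^{(j)},b^{(l)}\rangle+\langle a^{(j)},b^{(l)}\rangle\langle b^{(j)},a^{(l)}\rangle\Big).\tag{9}$$
In particular $\chi^{(N)}\to\varphi$. This proves density, and the formula for the infimum follows from (5). ∎

## 7. The Cost of a Finite Window

The control variate (8) has window $N+O(1)$. We now show that long windows are necessary in general, and find exactly how long they must be.

**Assumption 2.** *At $\xi_0$, every $p_{ij}(u)$ is positive.*

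Let $c^{(i)}=\partial_i\ln A(O_0)_{X_0X_1}$ be the score of one step when the states are revealed. Appendix C shows that, under Assumption 2, $\psi^{(i)}$ is represented by the quasi-local function $\mathbb E[c^{(i)}\mid O]$, where $O$ is the whole observed path. Then $\varphi^*$ is the function
$$\varphi^*=f-m_f(\xi_0)-\sum_i(\mathcal I^+\partial m_f)_i\,\psi^{(i)}.$$
Hold this function fixed. Let $H$ be the Hessian at $\xi_0$ of its bias $\xi\mapsto\mathbb E_\xi\varphi^*$, and define
$$\kappa=\mathrm{tr}(\mathcal I^+H\,\mathcal I^+H).$$

**Theorem 11.** *Let $\xi_0$ be regular and satisfy Assumption 2. Let $\mathcal C_L$ be the set of control variates with window at most $L$. As $L\to\infty$,*
$$\inf_{\varphi\in\mathcal C_L}\sigma^2(f-\varphi)=\sigma^2_{\rm CR}(f)+\frac{\kappa}{4L}+o\Big(\frac1L\Big).$$
*The same holds for the infimum over the strong members of $\mathcal C_L$.*

The lower bound is a sliding-window analogue of the second-order bound of Bhattacharyya (1946).

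**Example 2.** Take an observed state in $\{0,1\}$, with reward equal to the state. The next state is $1$ with probability $\xi$ after action $1$, and with probability $1/2$ after action $0$. Action $1$ has probability $\theta$ in state $1$ and probability $1/2$ in state $0$.

At $\theta=1/2$ the statistic (1) has mean $\xi^2/2-1/8$. Here $\mathcal I^{-1}=2\xi_0(1-\xi_0)$ and $H=1$, so Theorem 11 gives
$$2\xi_0^3(1-\xi_0)+\frac{\xi_0^2(1-\xi_0)^2}{L}+o(1/L).$$
In this case attainment can be checked directly. The variables $a_t=\xi_0+2U_t(X_{t+1}-\xi_0)$ are independent with mean $\xi$. The statistic $\frac1{2N}\sum_{s=1}^Na_0a_s-\frac18$, with $N=L-2$, has the required mean and the displayed variance.

## 8. Algorithms

A strong control variate keeps mean zero when it is selected using earlier observations. This lets us remove the dependence on the unknown $\xi_0$.

The space $\ker B$ depends only on the family. Fix a list $\chi^{[1]}=0,\chi^{[2]},\dots$ of its elements that contains, for each $L$, a dense subset of those with window at most $L$.

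**Algorithm 1** Select a control variate and estimate $m_f$

**given** $O_0,\dots,O_{T-1}$. Put $l=\lfloor\ln T\rfloor$ and $T_0=\lfloor\sqrt T\rfloor$.

1. The candidates are the $\chi^{[j]}$ for which $j$, the window and $\|\chi^{[j]}\|_*$ are all at most $l$.
2. For each candidate $\chi$, let $x=f-\chi$ and $\bar x=T_0^{-1}\sum_{t<T_0}x_t$, and compute
$$\hat\sigma^2(x)=\sum_{|s|\le l^2}\Big(\frac1{T_0}\sum_{t<T_0}x_tx_{t+|s|}-\bar x^2\Big).$$
3. Let $\hat\chi$ minimize this quantity. Return the average $\Delta_T$ of $f_t-\hat\chi_t$ over $3T_0\le t<T-l$.

We use these steps when $T$ is large enough that $f$ has window at most $l$, that $l^2+l\le T_0$, and that $3T_0<T-l$. For smaller $T$ we return the plain average of $f_t$.

**Theorem 12.** *For every $\xi\in\Xi$, and every $T$ at least the window of $f$, we have $\mathbb E_\xi\Delta_T=m_f(\xi)$. At every regular point, $T\,\mathrm{Var}(\Delta_T)\to\sigma^2_{\rm CR}(f)$.*

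*Proof.* The choice $\hat\chi$ depends only on the first $2T_0$ steps. Every candidate is strong, so $\mathbb E_\xi\hat\chi_t=0$ for $t\ge3T_0$. This proves the first claim.

For each candidate, $|x_t|\le Cl$. By (2), each sample average in step 2 has variance $O(l^6/T_0)$, and the omitted lags contribute $O(l^2\alpha^{l^2-l})$. There are at most $l$ candidates and $2l^2+1$ lags. Hence $\mathbb E\max_\chi|\hat\sigma^2(f-\chi)-\sigma^2(f-\chi)|\to0$. Every $\chi^{[j]}$ is eventually a candidate, so Theorem 6 gives
$$\limsup_T\mathbb E\,\sigma^2(f-\hat\chi)\le\sigma^2_{\rm CR}(f).$$

Given the first $2T_0$ steps, the law of the path from time $3T_0$ is within $C\alpha^{T_0}$ of the stationary law in total variation. Under the stationary law, an average of $T_1$ values of $x$ has variance $(\sigma^2(x)+O(l^4/T_1))/T_1$, again by (2). Here $T_1/T\to1$. This gives the upper limit, and (4) gives the lower one. ∎

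## 9. Conclusions

Once a polynomial family is specified, the requirement of exactly zero bias costs nothing in asymptotic variance at almost every member. Additive control variates then do as well as any unbiased method, and for GPOMDP they improve on all baselines by a factor of order $1/(1-\beta)$. The cost of unbiasedness appears in the memory, as the excess $\kappa/(4L)$.

These results describe what is statistically possible. We have not given a computationally efficient construction, and the windows and constants may be very large. The bias due to discounting and truncation is unchanged. It remains open whether Theorem 11 holds without Assumption 2, and what the best control variates achieve at non-regular points, such as environments with fewer states than the assumed bound.

## Appendix A. Proofs for Section 4

*Proof of Lemma 1.* Split the times into residue classes modulo $L+k$, where $k=\lceil\sqrt L\rceil$. By (2), a sum of $M$ terms $x_t$ from one class has variance at most $M(1+C\alpha^k)\mathrm{Var}(x_0)$. Adding standard deviations over the classes gives $\sigma^2(x)\le(L+k)(1+C\alpha^k)\mathrm{Var}(x_0)$. ∎

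*Proof of Theorem 2.* Fix a direction $v$. A probability that vanishes at $\xi_0$ has zero gradient there, because $\Xi$ is open. So the usual score identities hold.

Let $\Psi_T$ be the score of $O_0,\dots,O_{T-1}$ in direction $v$. Its variance is $I_T=v'\mathcal I_Tv$. It is the conditional expectation of the score with the states revealed, which is a sum of $T+1$ bounded martingale differences. Hence $I_T\le CT$.

For $x$ with window $L$,
$$(T-L+1)\,\partial_vm_x=\mathrm{Cov}\Big(\sum_{t=0}^{T-L}x_t,\Psi_T\Big).$$
Therefore $(\partial_vm_x)^2\le\sigma^2(x)\liminf_T I_T/T$. By the Riesz theorem there is $\psi^v\in\mathcal H$, linear in $v$, such that $\partial_vm_x=\langle x,\psi^v\rangle$ and $\sigma^2(\psi^v)\le\liminf_T I_T/T$.

Now take $x=\Psi_T$. By Lemma 1,
$$I_T=\partial_vm_x\le\sigma(\psi^v)\sqrt{(1+\epsilon_T)\,T I_T}.$$
So $\limsup_T I_T/T\le\sigma^2(\psi^v)$. Polarization completes the proof. ∎

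*Proof of Lemma 3.* Let $R_{ab}(t)=\mathrm{Cov}(a_0,b_t)$. For functions $a,b,\tilde a,\tilde b$ with mean zero,
$$\mathrm{Cov}(a_0b_s,\tilde a_t\tilde b_{t+\tilde s})=R_{a\tilde a}(t)R_{b\tilde b}(t+\tilde s-s)+R_{a\tilde b}(t+\tilde s)R_{b\tilde a}(t-s)+\mathrm{cum}(a_0,b_s,\tilde a_t,\tilde b_{t+\tilde s}).$$
Sum over $t\in\mathbb Z$ and $0\le s,\tilde s<N$. Covariances decay geometrically, so the first term gives
$$\sum_t\sum_{|j|<N}(N-|j|)R_{a\tilde a}(t)R_{b\tilde b}(t+j)=N\langle a,\tilde a\rangle\langle b,\tilde b\rangle+O(1).$$
In the second term, a given pair of arguments $(i,j)$ occurs at most $\min(N,|i-j|+1)$ times, so its sum is $O(1)$.

For the third term, let $G$ be the largest gap between the four ordered times. A cumulant vanishes if its arguments split into two independent groups. By quasi-locality and (2), making the groups on either side of the gap independent changes each moment by at most $C\alpha^G$. There are $O((G+1)^2)$ triples with a given $G$, so this sum is also $O(1)$. The first claim follows by bilinearity.

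For statistics, let $a^-_0=\sum_wa(w)\mathbb 1\{O_{-|w|}\cdots O_{-1}=w\}$. Then $a^-$ differs from $a$, and $a^-_0b_s$ from $a\zeta^sb$, by telescoping terms. This gives the second claim.

Finally, suppose the windows are at most $k$ and the norms are one. Covariances and cumulants with gap $G$ are then at most $C\min(1,\alpha^{G-2k})$. The three sums are at most $CNk^2$, $CNk^2$ and $Ck^3$. ∎

## Appendix B. Proofs for Section 5

*Proof of Theorem 4.* We use induction on $L$. After subtracting a baseline, the statistic has the form $\varphi(o_1,\dots,o_{L-1},y)$, with no dependence on the last action. If $L=1$, the one-state POMDPs show that it is zero.

Let $L\ge2$, and fix a reference observation $y^*$. We claim that
$$\gamma=\varphi(o_1,\dots,o_{L-1},y)-\varphi(o_1,\dots,o_{L-1},y^*)$$
does not depend on $o_1$. Write $o_i=(y_i,u_i)$, and consider the following ergodic POMDP on $\{0,\dots,L\}$.

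- State $0$ emits $y^*$. It moves to $1$ with probability $\epsilon$ and otherwise stays.
- State $i$, for $0<i<L$, emits $y_i$. It moves to $i+1$ on action $u_i$ and otherwise to $0$.
- State $L$ emits $y$ and moves to $0$.

Couple it with the POMDP in which state $L$ emits $y^*$, so that the two paths differ only at visits to $L$. A window of length $L$ contains at most one such visit.

The difference of the two means is zero. After division by $\pi_L$, it is the sum, over positions in the window, of the expected difference given a visit at that position. The last position contributes $\gamma$. For any other position, the earlier letters in the window are among $o_2,\dots,o_{L-1}$, and as $\epsilon\to0$ the later states all equal $0$ with probability tending to one. So the limits of the other contributions do not depend on $o_1$. This proves the claim.

Thus $\varphi$ is a function of the first $L-1$ letters plus a function of the last $L-1$. Up to a telescoping term it has window $L-1$, and the induction hypothesis applies. ∎

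*Proof of Theorem 5.* Let $\mathcal G_t$ be generated by $O_s$ for $s\le t$, and let $\mathcal F$ be generated by $\mathcal G_{-1}$ and $Y_0$. Put
$$\mathsf D_Y=\mathbb E[\,\cdot\mid\mathcal F]-\mathbb E[\,\cdot\mid\mathcal G_{-1}],\qquad\mathsf D_U=\mathbb E[\,\cdot\mid\mathcal G_0]-\mathbb E[\,\cdot\mid\mathcal F].$$
Expanding a statistic in martingale differences, as in Gordin (1969), gives
$$\sigma^2(x)=\mathbb E\Big(\sum_t\mathsf D_Yx_t\Big)^2+\mathbb E\Big(\sum_t\mathsf D_Ux_t\Big)^2,$$
where both series converge geometrically. This is the stationary counterpart of the decomposition of Cheng et al. (2019).

For a baseline with window $L$, the first sum is zero and the second is $\varphi_{1-L}$. The conditional expectations of $\sum_t\mathsf D_Ux_t$ given $O_{1-L},\dots,O_0$ are baselines, and they converge to it in mean square. So the infimum over baselines equals $\mathbb E(\sum_t\mathsf D_Yx_t)^2$. In particular $\varsigma^2=\mathbb E\rho^2$, where $\rho=\sum_{s\ge0}\mathsf D_Yr_s$ and $|\mathsf D_Yr_s|\le C\alpha^s$.

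Now take (1), and put $\omega_k=\beta^{k-1}\mathbb 1\{k\le S\}$. The score $g_t$ has mean zero given $X_t$, $Y_t$ and the past. Hence $\mathsf D_Y(g_tr_{t+k})=O(\alpha^{t+k})$ for $t\ge0$, and
$$\sum_t\mathsf D_Yf_t=\sum_{s\ge0}(\mathsf D_Yr_s)\,z^{(s)}+O(1),\qquad z^{(s)}=\sum_{j\ge1}\omega_{j+s}\,g_{-j}.$$
The $g_t$ are orthogonal and the weights are nonincreasing in $[0,1]$. So $\mathbb E\|z^{(s)}-z^{(0)}\|^2\le s\,\mathbb E\|g_0\|^2$. It follows that $\sum_t\mathsf D_Yf_t=\rho z^{(0)}+O(1)$ in mean square.

The variable $J=\|z^{(0)}\|^2/W$ has mean $\mathbb E\|g_0\|^2$, and its second moment is bounded by Azuma's inequality. Removing the first $\lfloor W^{1/4}\rfloor$ terms of $z^{(0)}$ changes $J$ by $o(1)$ in mean. So by (2), $\mathrm{Cov}(J,F)\to0$ for every function $F$ of finitely many steps. Approximation in mean square extends this to $F=\rho^2$. Therefore $\mathbb E[\rho^2J]\to\varsigma^2\,\mathbb E\|g_0\|^2$. ∎

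## Appendix C. Proofs for Section 7

Throughout, $\xi_0$ is regular and Assumption 2 holds. For a direction $v$, write $c=\sum_iv_ic^{(i)}$ and $\psi=\mathbb E[c\mid O]$. The first lemma is the usual forgetting property of hidden Markov models (see Cappé et al., 2005).

**Lemma 13.** *The function $\psi$ is quasi-local. So is $\sum_{s=1}^L\mathrm{Cov}(c_0,c_s\mid O)$, with constants independent of $L$. The approximating functions can be taken to depend only on the observed letters.*

*Proof.* Given the letters in a finite interval, the states form an inhomogeneous Markov chain. Its forward transition probabilities are proportional to $p_{ij}(U_t)$ times a weight that depends only on $j$. Its backward transition probabilities are proportional to $p_{ij}(U_t)$ times a weight that depends only on $i$. So each step, in either direction, contracts total variation by the factor $1-\min p_{ij}(u)$.

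Further letters on the left alter only the initial law of the forward chain. Further letters on the right alter only the initial law of the backward chain. Hence letters more than $k$ steps from $[0,s+1]$ change the conditional means of $c_0$, $c_s$ and $c_0c_s$ by at most $C\alpha^k$. Contraction also gives $|\mathrm{Cov}(c_0,c_s\mid O)|\le C\alpha^s$. For the sum, discard the terms with $s>k$ and approximate the others. ∎

**Lemma 14.** *For every statistic $x$ with window at most $L$,*
$$\partial_vm_x=\langle x,\psi\rangle,\qquad\Big|\partial_v^2m_x-2\Big\langle x,\sum_{s=1}^L\psi_0\psi_s\Big\rangle\Big|\le C\sigma(x),$$
*where $C$ does not depend on $x$ or $L$.*

*Proof.* The blocks $Z_t=(X_t,O_t,\dots,O_{t+L-1},X_{t+L})$ form a finite ergodic chain. By regularity its support is constant near $\xi_0$. Solving the Poisson equation at $\xi_0$ gives
$$x_0-m_x(\xi_0)=M+h(Z_0)-h(Z_1),\qquad M=h(Z_1)-\mathbb E[h(Z_1)\mid Z_0].$$
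Thus $\mathbb EM^2=\sigma^2(x)$.

Let $\Lambda_\xi$ be the likelihood ratio of $Z_0$, and let $\lambda_\xi$ be that of the following step. By stationarity under $\xi$, and since $\mathbb E[M\mid Z_0]=0$,
$$m_x(\xi)-m_x(\xi_0)=\mathbb E_\xi M=\mathbb E[\Lambda_\xi(\lambda_\xi-1)M].$$
At $\xi_0$ we have $\partial_v\lambda=c_L$ and $\partial_v\Lambda=\partial_v\ln\pi_{X_0}+\sum_{t<L}c_t$. Also $\partial_v^2\lambda$ is bounded. Therefore
$$\partial_vm_x=\mathbb E[Mc_L],\qquad\partial_v^2m_x=2\,\mathbb E\Big[Mc_L\sum_{t=0}^{L-1}c_t\Big]+O(\sigma(x)).$$
The factors multiplying $M$ are martingale differences at the same step as $M$. So the two expectations equal $\langle x,c\rangle$ and $\langle x,\sum_{s=1}^Lc_0c_s\rangle$.

Since $x$ is observed, we may condition the second arguments on $O$. This replaces $c$ by $\psi$, and $c_0c_s$ by $\psi_0\psi_s+\mathrm{Cov}(c_0,c_s\mid O)$. By Lemma 13, the sum of the conditional covariances has $\sigma=O(1)$. ∎

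Lemmas 13 and 14 identify $\mathbb E[c^{(i)}\mid O]$ with the element $\psi^{(i)}$ of Theorem 2.

Let $d_L(x)$ be the distance in $\mathcal H$ from $x$ to the strong control variates with window at most $L$. This is a seminorm.

**Lemma 15.** *If $\varphi$ has flat mean and window at most $k$, then $d_L(\varphi)\le Ck^4\|\varphi\|_*/\sqrt L$ for all $k,L\ge1$.*

*Proof.* The statistics $x$ with $B(x)$ flat form a two-sided ideal $\mathcal J$. It is the kernel of the linear map $x\mapsto(B(x),\partial B(x))(\xi_0)$, whose range has finite dimension. Composing this map with a linear right inverse gives a projection $R$ on $\mathcal A$ with kernel $\mathcal J$ and finite-dimensional range $\mathcal V$. We may arrange that $R(1)=1$.

The matrices $A(w)$ with $|w|=j$ are nonnegative and sum to $P^j$. They satisfy $|\partial A(w)|\le CjA(w)$ entrywise. Since $B=K_1AK_2$,
$$\sum_{|w|=j}\|R(w)\|_*\le C(j+1).\tag{10}$$

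For a word $w$ and a letter $o$, put $\epsilon(wo)=R(w)o-R(wo)$. These elements lie in the fixed finite-dimensional space $\mathcal J\cap(\mathcal V+\sum_o\mathcal Vo)$. Let $\epsilon^{(i)}$ be a basis of that space. Summing over the factorizations $w=\bar w\tilde w$ with $\bar w$ nonempty, consecutive terms cancel and leave
$$\sum\epsilon(\bar w)\,\tilde w=w-R(w).$$

The statistic $\hat\varphi$ of (7) has $R\hat\varphi=0$, window at most $k+C$, and norm at most $C\|\varphi\|_*$. So
$$\hat\varphi=\sum_{\bar w\ne1}\epsilon(\bar w)\sum_{\tilde w}\hat\varphi(\bar w\tilde w)\,\tilde w=\sum_i\epsilon^{(i)}y^{(i)} .$$
Each inner sum has norm at most $\|\hat\varphi\|_*$. By (10), the statistics $y^{(i)}$ therefore satisfy $\|y^{(i)}\|_*\le Ck^2\|\varphi\|_*$. Their windows are at most $k+C$.

Apply Lemma 10 once to each $\epsilon^{(i)}$, and multiply its second factors on the right by $y^{(i)}$. This factors $B(\hat\varphi)$ as in Lemma 10, with a number of terms that does not depend on $\varphi$. The resulting control variate (8) has window at most $N+k+C_0$, for a constant $C_0$. By the last part of Lemma 3,
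$$\sigma(\varphi-\chi^{(N)})\le Ck^{7/2}\|\varphi\|_*/\sqrt N .$$
If $L\ge2(k+C_0)$, take $N=\lfloor L/2\rfloor$. Otherwise use the zero control variate and Lemma 1. ∎

*Proof of Theorem 11.* By (5), we must find the squared distance from $\varphi^*$ to $\mathcal C_L$.

By Lemma 13, $\varphi^*$ is a sum of shifts of statistics $x^{(k)}$ with window at most $k$ and $\|x^{(k)}\|_*\le C\alpha^k$. Start the sum at an index that exceeds every window in the range of $\Gamma$, and apply (6) to each term. The corrections sum to zero, because $\varphi^*$ has mean zero and $\Pi\varphi^*=0$. Thus, up to shifts,
$$\varphi^*=\sum_k\varphi^{(k)},$$
where $\varphi^{(k)}$ has flat mean, window at most $k$, and $\|\varphi^{(k)}\|_*\le C\alpha^k$.

Let $\varphi^{\le k}$ be the partial sum, and let $H_k$ be the Hessian of its mean. Near $\xi_0$, the mean of a statistic $x$ with window $k$ has first and second derivatives bounded by $Ck^2\|x\|_*$. So $H$ exists and $H_k\to H$. By Lemma 1, $\sigma(\varphi^*-\varphi^{\le k})\le C\alpha^k$.

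*Lower bound.* We may assume $\kappa>0$. Put $G=\mathcal I^+H\mathcal I^+$ and
$$y=\sum_{i,j}G_{ij}\sum_{s=1}^L\psi^{(i)}_0\psi^{(j)}_s .$$
By Lemma 3,
$$\sigma^2(y)=L\,\mathrm{tr}(G\mathcal IG\mathcal I)+O(1)=L\kappa+O(1).$$
Let $\chi\in\mathcal C_L$ and $x=\varphi^{\le L}-\chi$. Then $x$ has window at most $L$, and $m_x$ has Hessian $H_L$. Applying Lemma 14 along the eigenvectors of $G$ gives
$$\kappa+o(1)=\mathrm{tr}(GH_L)\le2\langle x,y\rangle+C\sigma(x)\le\big(2\sqrt{L\kappa}+C\big)\sigma(x).$$
So $\sigma^2(x)\ge(\kappa/4-o(1))/L$, uniformly in $\chi$. The same then holds for $\sigma^2(\varphi^*-\chi)$.

*Upper bound.* Fix $k$, and apply Steps 2 and 3 of the proof of Theorem 6 to $\varphi^{\le k}$. Each $B(a^{(j)})$ is scalar, so the mean of $\varphi^{\le k}$ is $\sum_jm_{a^{(j)}}m_{b^{(j)}}$. All these factors vanish at $\xi_0$, and hence
$$H_k=\sum_j\big(\partial m_{a^{(j)}}\,\partial m_{b^{(j)}}'+\partial m_{b^{(j)}}\,\partial m_{a^{(j)}}'\big).$$

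Subtracting elements of $\ker B$ from $a^{(j)}$ and $b^{(j)}$ preserves the factorization. By Theorem 6, we can thereby bring them arbitrarily close to $\Pi a^{(j)}$ and $\Pi b^{(j)}$. By (3), the right side of (9) then comes arbitrarily close to $\kappa_k/4$, where $\kappa_k=\mathrm{tr}(\mathcal I^+H_k\mathcal I^+H_k)$.

For each such choice, the window of (8) is $N+O(1)$. So $\limsup_L L\,d_L(\varphi^{\le k})^2\le\kappa_k/4$. Lemma 15 handles the remaining terms:
$$\limsup_{L\to\infty}\sqrt L\,d_L(\varphi^*)\le\tfrac12\sqrt{\kappa_k}+C\sum_{j>k}j^4\alpha^j .$$
Letting $k\to\infty$ completes the proof. ∎
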